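# A Time–Memory Tradeoff for Incremental Methods with Adaptive Component Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a finite sum can be minimized by a method with bounded memory that selects components adaptively and sees each selected component in full. The problem is $\ell_2$-regularized logistic regression in $d$ variables, with polynomially many independent uniform samples split into $n$ mini-batches. Fix an integer $q\ge1$ and $\delta\in(0,1/2]$. Suppose that each batch has at least $d^{q-1}$ samples and that $n\ge d^{1+\delta}$ ($n\ge d$ if $q=1$). We prove that, with between $d^{q+\delta}$ and $d^{q+1-\delta}$ bits of memory, the best error after $t\le c\log d$ epochs is $d^{-\Theta(1+q+\dots+q^{t-1})}$. In this range the optimal order of convergence per epoch is therefore $q$, and the cyclic order attains it. The same proof shows that, with $d^{2-\delta}$ bits, solving a random $d\times d$ linear system to accuracy $d^{-\log d}$ takes $\Omega(d\log d)$ adaptive row reads.

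## 1 Introduction

We are concerned with the finite-sum problem

$$\min_{x\in\mathbf R^d}\left[f(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2\right],\qquad f_i(x):=\frac1h\sum_{j=1}^h\phi(a_{ij}^\top x).\tag{1}$$

Each component is the loss on a mini-batch of $h$ samples, with labels absorbed into the vectors $a_{ij}$. Our main example is logistic regression, with $\phi(s)=\log(1+e^{-s})$, $\mu=1$ and $\|a_{ij}\|\le1$. Its condition number is at most $5/4$. We write $x^*$ for the minimizer.

**Context.** An incremental method reads one component per iteration, and $n$ reads make an epoch. Rodomanov and Kropotov [18] introduced the Newton-type incremental method (NIM), which converges locally with order two per epoch. NIM stores a $d\times d$ matrix, and in their experiments it was faster with the cyclic order than with the random one.

This leaves three questions. Can less memory give a superlinear rate? Can the same memory give a higher order? Can a method gain by using what it has learned to choose the next component? Streaming lower bounds fix the order of access in advance, so they cannot answer the third question. For the same reason, they cannot answer the first two for general incremental methods.

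**Contributions.** We prove lower bounds for all randomized methods with bounded memory and adaptive random access to the components. The bounds hold on independent uniform data, for up to $c\log d$ epochs, under the size conditions (2) below.

- With $d^{q+1-\delta}$ bits and batches of at least $d^{q-1}$ samples, the order per epoch is at most $q$. The case $q=2$ shows that the order of NIM is optimal for batches of $d$ samples. The case $q=1$ gives a linear rate and allows single samples.
- A cyclic method with $d^{q+\delta}$ bits matches this bound. For $q\ge2$ this determines the number of epochs up to an additive constant, for accuracies down to $\exp(-d^c)$.
- With $d^{2-\delta}$ bits, solving a random square linear system to accuracy $d^{-\log d}$ takes $\Omega(d\log d)$ row reads. Without the memory bound, $d$ reads suffice.

**Related work.** Earlier lower bounds fall into three groups.

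The first group restricts what a query reveals. Arjevani, Shamir and Shiff [5] proved a $\log\log(1/\varepsilon)$ bound for second-order oracles. The second-order oracle complexity of convex finite sums is studied in [21, 22], and memory–query tradeoffs for first-order oracles in [13, 14]. These bounds do not apply to a method that sees the samples themselves.

The second group restricts the order of access. It includes the learning bounds of Raz [17], their constant-pass extension [12], and the one-pass regression bounds of [10]. The closest work is that of Sharan, Sidford and Valiant [20]. They showed that $d^2/4$ bits force $\Omega(d\log\log(1/\varepsilon))$ fresh samples in linear regression, for small $\varepsilon$. A recent preprint [16] obtains $\Omega(d\log(1/\varepsilon))$. In [20, Section 1.1] the authors ask whether bounded memory causes any provable loss when $O(d)$ examples are stored and may be reread at will. Theorem 3 proves such a loss for a noiseless problem, although its distribution differs from their planted Gaussian model.

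The third group concerns branching programs, which is our model. The technique of Borodin and Cook [8], applied to linear algebra by Abrahamson [1], loses its force when the output fits in memory, as it does here. Superlinear time bounds for certain decision problems were proved in [2, 6, 7].

We take from [2, 6, 7] the idea of assigning time segments to two parties, which goes back to [4]. Our second-moment argument follows [7]. We combine it with round elimination [15], adapted to lists of approximate minimizers, and with a counting argument from [3]. We know of no earlier superlinear bound on the number of adaptive reads for regression when the memory can hold the solution.

## 2 Incremental methods with bounded memory

Let $\theta_i:=(a_{i1},\dots,a_{ih})$ be the data of component $i$. A *method with $S$ bits of memory* has a state in $\{0,1\}^S$, initially zero. At each step it:

1. selects an index $i$ as a function of its state;
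2. reads $\theta_i$ exactly;
3. replaces its state by a function of the old state and $\theta_i$.

The output $\hat x$ is a function of the final state. All these functions are arbitrary measurable maps. They may depend on the step number and on a random seed, which is independent of the data and is stored for free. Computation and scratch space within a step are also free.

We say that the data are *uniform* if the $a_{ij}$ are independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. We fix an integer $q\ge1$ and constants $\delta\in(0,1/2]$ and $A\ge1$, and assume

$$h\ge d^{q-1},\qquad nh\le d^A,\qquad n\ge\begin{cases}d,&q=1,\\ d^{1+\delta},&q\ge2.\end{cases}\tag{2}$$

Rates are expressed through

$$\sigma(t):=1+q+\dots+q^{t-1}.$$

## 3 Convergence analysis

Below, $c,C>0$ are suitable constants depending only on $q,\delta,A$, the dimension $d$ is sufficiently large, and $t$ is an integer. The theorems are proved in the Appendix.

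**Theorem 1** (lower bound)**.** *Consider logistic regression with $\mu=1$ and uniform data, under (2). Let $1\le t\le c\log d$. Every method with $S\le d^{q+1-\delta}$ bits that makes at most $tn$ reads satisfies*

$$\Pr\left(\|\hat x-x^*\|\le d^{-C\sigma(t)}\right)\le d^{-c}.$$

**Theorem 2** (upper bound)**.** *Consider logistic regression with $\mu=1$ and $nh\le d^A$. Let $1\le t\le c\log d$. There is a method with at most $d^{q+\delta}$ bits that makes $tn$ reads in cyclic order and, for all data with $\|a_{ij}\|\le1$, satisfies*

$$\Pr\left(\|\hat x-x^*\|\le d^{-c\sigma(t)}\right)\ge1-d^{-c}.$$

Theorem 2 combines standard ideas, namely Taylor models and subsampled Hessians [11, 19]. Its role is to show that Theorem 1 is tight. Solving both bounds for $t$ gives the following.

**Corollary** (number of reads)**.** *In the setting of Theorem 1, let $d^{q+\delta}\le S\le d^{q+1-\delta}$. The least number of reads that achieves error $\varepsilon$ with probability at least $1/2$ is*

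$$\begin{aligned}
&n\left(\log_q\log_d(1/\varepsilon)+O(1)\right)&&\text{if } q\ge2 \text{ and } \exp(-d^c)\le\varepsilon\le d^{-1},\\
&\Theta\left(n\log_d(1/\varepsilon)\right)&&\text{if } q=1 \text{ and } d^{-c\log d}\le\varepsilon\le d^{-C}.
\end{aligned}$$

**Theorem 3** (linear systems)**.** *Let $a_1,\dots,a_d$ be uniform data, and let $x^*$ solve $a_i^\top x=1$, $i=1,\dots,d$. Let $1\le t\le c\log d$. Every method with $S\le d^{2-\delta}$ bits that makes at most $td$ row reads satisfies*

$$\Pr\left(\|\hat x-x^*\|\le d^{-Ct}\right)\le d^{-c}.$$

## 4 Consequences for implementation

**Memory of NIM.** Take $q=2$, $h=d$ and $d^{1+\delta}\le n\le d^{2-2\delta}$. NIM stores $O(nd+d^2)$ numbers, so Theorem 1 covers its implementations with up to $d^{\delta/2}$ bits per number. On uniform data, $\|x^*\|\le1/d$ with probability at least $1-d^{-\delta}$. By [18, Lemma 1], exact NIM started at zero then squares its error bound in every epoch. Theorem 1 shows that a higher order requires nearly cubic memory.

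**Order of component selection.** The model includes reshuffling, importance sampling, and greedy rules based on stored scores. For $q\ge2$, in the range of the Corollary, none of these saves more than a constant number of epochs over the cyclic order.

**Finite precision.** The logistic minimizer is Lipschitz in the data, and a method can round each sample as it reads it. Hence Theorem 1 also holds, with a larger $C$, for data rounded to a suitable $O(\sigma(t)\log d)$ bits per entry.

**Restrictions.** The proof uses a union bound over the components that the method leaves unread, and this is why it needs $h\ge d^{q-1}$. We do not settle adaptive access to single samples when $q\ge2$. For $q=1$ we make no claim about the rate after $c\log d$ epochs.

## A Lower bounds: proof

We prove Theorems 1 and 3 together. The linear system is problem (1) with $\phi(s)=(s-1)^2/2$, $\mu=0$, $n=d$ and $h=q=1$. After fixing the seed and adding idle reads, we may assume that the method is deterministic and makes exactly $tn$ reads.

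### A.1 Outline of the proof and notation

1. We condition on the data lying in a small, nondegenerate cell (Lemma 1).
2. We show that the gradient of a small block of components cannot be predicted at many $r$-separated points with error much below $r^q$ (Lemmas 2 and 3).
3. We split the run into $t+2$ windows and color some components with two colors. Each window leaves a block of one color unread, and the colors alternate. The two color classes are conditionally independent (Lemmas 4 and 5).
4. Suppose that a short list locates $x^*$ to accuracy about $r^q$ after a window. We show that a short list locates it to accuracy $r$ before that window (Lemma 6).
5. Removing all windows gives a list at time zero, which succeeds with negligible probability.

Set

$$N:=nh,\qquad T:=t+2,\qquad Q:=d^{\delta/(20(q+1))},\qquad p:=\begin{cases}\lceil d^{1-\delta/4}\rceil,&q=1,\\ d,&q\ge2,\end{cases}$$

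$$K:=2qp,\qquad m:=\lfloor p/Q^2\rfloor,\qquad k:=\binom mq,\qquad L:=n^K2^p.$$

For large $d$, these definitions and (2) give

$$n\ge2KQ^3,\qquad n\ge Q^5,\qquad k\ge2qd^{q-1},\qquad d^{q+1-\delta}Q^6=o(pk).\tag{3}$$

Let $\gamma:=d^{-C_1}$, where $C_1$ is a sufficiently large integer depending on $q,\delta,A$. The letter $P$ denotes a power of $d$ that may change from one occurrence to the next. **Its exponent depends only on $q,\delta,A$, and never on $C_1$.** For example, $L\le P^p$. Define

$$\varepsilon_0:=\gamma^2,\qquad \varepsilon_j:=\gamma^3\varepsilon_{j-1}^q.$$

By induction, $\varepsilon_j\ge\gamma^{3\sigma(j+1)}$. We take $c$ so small that $t\le c\log d$ implies

$$2^T\le Q,\qquad 2+\log_2(1/\varepsilon_T)\le Q.\tag{4}$$

A *block* is a set $B$ of $K$ component indices. We write $a\in B$ for the samples of these components, and put

$$F(x):=N\nabla f(x),\qquad G_B(x):=\sum_{a\in B}\phi'(a^\top x)\,a.$$

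The map $F$ is $2N$-Lipschitz and vanishes at $x^*$. The difference $F-G_B$ does not depend on the data $\theta_B$ of the block.

Tensors carry the Euclidean norm. We write $\mathrm{Sym}^q$ for the symmetric $q$-tensors on $\mathbf R^d$, and $\operatorname{sym}$ for the orthogonal projection onto symmetric tensors. For a $(q+1)$-tensor $Z$ and a $q$-tensor $\Lambda$, the vector $Z[\Lambda]$ is their contraction over the last $q$ indices. Note that

$$D_x^qG_B(x)=\sum_{a\in B}\phi^{(q+1)}(a^\top x)\,a^{\otimes(q+1)}.\tag{5}$$

### A.2 Auxiliary lemmas

Divide the range of every data entry into $1/\gamma$ equal intervals. This partitions the data space into *cells*. Conditioned on a cell, the entries are independent and uniform on intervals of length $2\gamma/\sqrt d$.

**Lemma 1** (regular cells)**.** *With probability $1-O(1/d)$, the cell of the data contains a point $\bar\theta$, with minimizer $\bar x$, such that the following hold.*

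*(i) $\|\bar x\|\le P$, and $\|x^*-\bar x\|\le P\gamma$ throughout the cell.*

*(ii) For a block $B$, let $\mathcal D_B$ be the derivative of (5) with respect to $\theta_B$ at $(\bar x,\bar\theta)$. For every $B$ there are a $p$-dimensional subspace $W\subseteq\mathbf R^d$ and a linear map $Z\mapsto\xi(Z)$ on $W\otimes\mathrm{Sym}^q$ with*

$$\mathcal D_B\,\xi(Z)=\operatorname{sym}Z,\qquad\|\xi(Z)\|\le P\|Z\|.$$

*(iii) Within the cell, for every block $B$, all data outside $B$, and every $x$,*

$$\Pr_{\theta_B}\left(\|x^*-x\|\le\gamma^2\right)\le(P\gamma)^p.$$

*Proof.* We show that a uniform $\bar\theta$ has these properties with probability $1-O(1/d)$.

*Spanning.* Let $\Lambda$ be a unit symmetric $q$-tensor supported on the first $p$ coordinates, and let $\psi(a):=\langle\Lambda,a^{\otimes q}\rangle$. Expand $\psi$ in products of Legendre polynomials. The terms of degree $q$ alone give $\mathbf E\psi^2\ge1/P$.

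The Carbery–Wright inequality [9] states that a nonzero polynomial of degree at most $q$ satisfies, under a log-concave distribution,

$$\Pr(|\psi|\le\tau)\le O(q)\left(\tau/\sqrt{\mathbf E\psi^2}\right)^{1/q}.$$

Hence $\Pr(|\psi(a)|\le2\tau)\le P\tau^{1/q}$.

Every block has at least $2qp^q$ samples, and the tensors $\Lambda$ have a $\tau$-net of size at most $(3/\tau)^{p^q}$. So the probability that some $B$ and $\Lambda$ satisfy $|\psi(a)|\le\tau$ for all $a\in B$ is at most

$$n^K(3/\tau)^{p^q}\left(P\tau^{1/q}\right)^{2qp^q}\le(P\tau)^{p^q}.$$

Taking $\tau$ to be a small enough power of $d$, we get with probability at least $1-1/d$

$$\max_{a\in B}|\langle\Lambda,a^{\otimes q}\rangle|\ge1/P\qquad\text{for all blocks }B\text{ and all such }\Lambda.\tag{6}$$

*Reduction of (ii).* With $s_a:=a^\top\bar x$, differentiation of (5) gives

$$\mathcal D_B\xi=\sum_{a\in B}\operatorname{sym}\left(M_a\xi_a\otimes a^{\otimes q}\right),\qquad M_a:=(q+1)\phi^{(q+1)}(s_a)I+\phi^{(q+2)}(s_a)\,a\bar x^\top.$$

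If $q\ge2$, take $W=\mathbf R^d$. By (6), every $Z\in W\otimes\mathrm{Sym}^q$ equals $\sum_a\eta_a\otimes a^{\otimes q}$, with $\eta$ linear in $Z$ and $\|\eta\|\le P\|Z\|$.

If $q=1$, then by (6) the matrix with rows $a\in B$ has $p$ singular values of size at least $1/P$. Let $W$ be spanned by the corresponding right singular vectors. Every $Z\in W\otimes\mathbf R^d$ then equals $\sum_aa\otimes\eta_a$, with $\eta$ linear in $Z$ and $\|\eta\|\le P\|Z\|$.

In both cases (ii) follows with $\xi_a:=M_a^{-1}\eta_a$, provided that $\|M_a^{-1}\|\le P$. We now check this bound, together with (i) and (iii), for each problem.

*Linear system.* Here $M_a=2I$. A row lies within $\tau$ of the span of the other rows with probability at most $P\tau$. So, with probability at least $1-1/d$, the inverse matrix has norm at most $P$. This gives (i).

If $\|x^*-x\|\le\gamma^2$, then $|a^\top x-1|\le\gamma^2$ for all $a\in B$, and in particular $\|x\|\ge1/2$. These $K\ge p$ events are independent, and each has probability at most $P\gamma$. This gives (iii).

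*Logistic regression.* We have $\phi'(s)=(\tanh(s/2)-1)/2$, and all odd Taylor coefficients of $\tanh$ are nonzero. So $\phi^{(q+1)}$ either is nonzero at $0$ or has a simple zero there. Hence there are constants $b_0\in(0,1/4]$ and $c_0>0$ such that, for $|s|\le b_0$,

$$|\phi^{(q+1)}(s)|\ge c_0|s|,\qquad|(q+1)\phi^{(q+1)}(s)+s\phi^{(q+2)}(s)|\ge c_0|s|.\tag{7}$$

Since $\|\bar x\|\le\|\nabla f(0)\|$ and $\mathbf E\|\nabla f(0)\|^2\le1/N$, we have $\|\bar x\|\le b_0$ with probability $1-O(1/d)$. Strong convexity then gives (i).

For (iii) we may assume $\|x\|\le1/2$. Fix all samples except one $a\in B$. On the unit ball, the Jacobian of $a\mapsto-\phi'(a^\top x)a$ has symmetric part at least $(1/3-1/8)I$. Thus the values of $a$ with $\|F(x)\|\le2N\gamma^2$ form a set of diameter at most $P\gamma^2$. Its probability is at most $(P\gamma)^d\le(P\gamma)^p$.

By (7) and the Sherman–Morrison formula, it remains to show that $|s_a|\ge1/P$ for every sample. Fix all samples except $a$, and let $X$ be the inverse of the map

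$$x\mapsto x+\frac1N\sum_{a'\ne a}\phi'(a'^\top x)a'.$$

Then $\frac45I\preceq DX\preceq I$, and $\|D^2X[e,e]\|\le1$ for unit vectors $e$. Also $\bar x=X(-\phi'(s_a)a/N)$. So $|s_a|\le\tau$ implies $|H(a)|\le2\tau$, where $H(a):=a^\top X(a/(2N))$.

The second derivative of $H$ along a coordinate is at least $\frac4{5N}-\frac1{4N^2}\ge\frac1{2N}$. On each line in that direction, the set $\{|H|\le2\tau\}$ therefore has length $O(\sqrt{N\tau})$. It follows that $\Pr(|s_a|\le\tau)=O(\sqrt{dN\tau})$. Take $\tau=(dN)^{-3}$ and sum over the $N$ samples. $\square$

Until Section A.6, all probabilities are conditioned on one such cell.

Call a tuple $(z_0,\dots,z_k)$ *$r$-spread* if $\rho:=\max_l\|z_l-z_0\|\ge r$ and the vectors $u_l:=(z_l-z_0)/\rho$ satisfy

$$\Big\|\sum_{l=1}^k\lambda_l\,(1,u_l)^{\otimes q}\Big\|\ge d^{-q-1}\|\lambda\|\qquad\text{for all }\lambda\in\mathbf R^k.\tag{8}$$

**Lemma 2** (spread points)**.** *Let $\mathcal Z\subset\mathbf R^d$ have more than $2^p$ points, diameter at most $1$, and pairwise distances greater than $r$. If $1+\log_2(1/r)\le Q$, then $\mathcal Z$ contains an $r$-spread tuple.*

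*Proof.* *Choosing a scale.* Consider the radii $R=2^{-s}\operatorname{diam}\mathcal Z$, $s=0,1,\dots$, that exceed $r$. There are at most $Q$ of them. Let $H$ be the largest size of a subset of $\mathcal Z$ that, for one of these radii, lies within $R$ of a point of $\mathcal Z$ and has pairwise distances greater than $R/2$.

The part of $\mathcal Z$ in any such ball is covered by $H$ balls of half the radius, centered in $\mathcal Z$. Iterating gives $|\mathcal Z|\le H^Q$. So for some $z_0\in\mathcal Z$ and some $R$, at least $2^{p/Q}$ of the vectors $u=(z-z_0)/R$ lie in the unit ball and have pairwise distances greater than $1/2$.

*Finding a cube.* We use the counting argument of [3]. Round these vectors to the grid of step $\omega:=d^{-q-1}$. Any two rounded vectors differ by at least $1/(4\sqrt d)$ in some coordinate.

A *split* is a triple $(i,\alpha,\beta)$ consisting of a coordinate and two grid values in $[-1,1]$ with $\beta-\alpha\ge1/(4\sqrt d)$. There are $\Gamma\le P$ splits. A *cube* of a family of vectors is a set of splits, on distinct coordinates, such that every choice of $\alpha$ or $\beta$ on these coordinates occurs in the family. The empty set counts as a cube.

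We claim that any subfamily with at least $(3\Gamma)^v$ vectors has at least $2^v$ cubes. This is clear for $v=0$. For $v\ge1$, pair up the vectors. Some split describes at least $(3\Gamma)^{v-1}$ of the pairs. The subfamilies with values $\alpha$ and $\beta$ in its coordinate each have at least $2^{v-1}$ cubes, none of which uses that coordinate. All of these are cubes of the whole family, and each cube common to both yields one more when the split is added. This proves the claim.

Our family therefore has $2^{\Omega(p/(Q\log d))}$ cubes. Fewer than $(\Gamma+1)^m=2^{O(p\log d/Q^2)}$ cubes have size less than $m$. So some cube has size $m$.

*Interpolation.* Let $\alpha_i,\beta_i$ be the values of this cube. For each set $J$ of $q$ of its coordinates, choose $u_J$ whose rounding equals $\beta_i$ on $J$ and $\alpha_i$ on the other cube coordinates. This gives $k$ vectors. Define

$$\psi_J(u):=\prod_{i\in J}\frac{u_i-\alpha_i}{\beta_i-\alpha_i}.$$

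Each entry of the matrix $(\psi_J(u_{J'}))$ differs from that of the identity by $O(\sqrt d\,\omega)\le1/(2k)$. So its least singular value is at least $1/2$. Moreover, $\psi_J(u)=\langle v_J,(1,u)^{\otimes q}\rangle$ with $\|v_J\|\le(9\sqrt d)^q$. Since $k\le d^q$,

$$\frac{\|\lambda\|}2\le(9d)^q\,\Big\|\sum_J\lambda_J(1,u_J)^{\otimes q}\Big\|.$$

This gives (8) at scale $R$. Rescaling by $\rho\le R$ instead of $R$ can only increase the left side of (8). Finally, $\rho>r$ because at least one chosen point differs from $z_0$. $\square$

### A.3 Main estimate

**Lemma 3** (main estimate)**.** *Let $(z_0,\dots,z_k)$ be an $r$-spread tuple of points within $P\gamma$ of $\bar x$. For every block $B$ and all $y_1,\dots,y_k\in\mathbf R^d$,*

$$\Pr_{\theta_B}\left(\|G_B(z_l)-y_l\|\le\gamma^2r^q\ \text{ for } l=1,\dots,k\right)\le(P\gamma)^{pk/(4q+4)}.$$

*Proof.* Consider the vectors $\lambda\in\mathbf R^k$ with

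$$\sum_l\lambda_lu_l^{\otimes s}=0,\qquad s=0,\dots,q-1.\tag{9}$$

By (3), they form a space of dimension $k'\ge k-qd^{q-1}\ge k/2$. On this space, the tensor $\sum_l\lambda_lu_l^{\otimes q}$ has the same norm as the tensor in (8). So these tensors form a subspace $V\subseteq\mathrm{Sym}^q$ of dimension $k'$. Choose an orthonormal basis $\Lambda_1,\dots,\Lambda_{k'}$ of $V$. The corresponding vectors $\lambda^j$ have norm at most $d^{q+1}$.

Put $\xi:=\theta_B-\bar\theta_B$ and $\Delta(x):=G_B(x;\theta)-G_B(x;\bar\theta)$. The derivatives of $\Delta$ of order $q+1$ are bounded by $P\gamma$ near $\bar x$. Taylor's formula at $z_0$ and (9) give

$$\frac{q!}{\rho^q}\sum_l\lambda_l^j\Delta(z_l)=D^q\Delta(z_0)[\Lambda_j]+O(P\gamma\rho)=(\mathcal D_B\xi)[\Lambda_j]+O(P\gamma^2).$$

The second equality holds because $\rho$, $\|\xi\|$ and $\|z_0-\bar x\|$ are all at most $P\gamma$.

On the event in the lemma, the left side is within $P\gamma^2$ of a fixed vector, since $\rho\ge r$. Thus

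$$\Psi\xi:=\big((\mathcal D_B\xi)[\Lambda_j]\big)_{j=1}^{k'}$$

lies in a fixed ball of radius $P\gamma^2$.

Next we bound the singular values of $\Psi$. Let $E:=W\otimes V$, with $W$ from Lemma 1, and let $\operatorname{pr}_E$ be the orthogonal projection onto $E$. For unit $w\in W$ and unit $\Lambda\in V$,

$$\langle w\otimes\Lambda,\operatorname{sym}(w\otimes\Lambda)\rangle=\frac{1+q\|\Lambda(w,\cdot)\|^2}{q+1}\ge\frac1{q+1}.$$

So the self-adjoint operator $\operatorname{pr}_E\circ\operatorname{sym}$ on $E$ has eigenvalues in $[0,1]$ and trace at least $pk'/(q+1)$. At least $\nu:=\lceil pk/(4q+4)\rceil$ of its eigenvalues are therefore $1/(2q+2)$ or more. For $Z$ in the span of their eigenvectors, Lemma 1(ii) gives

$$\|\Psi\xi(Z)\|\ge\|\operatorname{pr}_E\operatorname{sym}Z\|\ge\frac{\|Z\|}{2q+2}\ge\frac{\|\xi(Z)\|}P.$$

Hence $\Psi$ has $\nu$ singular values of size at least $1/P$.

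The matrix $\Psi$ has at most $P$ columns. By the Cauchy–Binet formula, some set $J$ of $\nu$ columns satisfies $\det(\Psi_J^\top\Psi_J)^{1/2}\ge P^{-\nu}$. Fix the coordinates of $\xi$ outside $J$. The values of $\xi_J$ that are mapped into the ball have volume at most $(P\gamma^2)^\nu$. The density of $\xi_J$ is at most $(P/\gamma)^\nu$. So the probability is at most $(P\gamma)^\nu$. $\square$

### A.4 Splitting the run

Cut the $tn$ steps into consecutive *segments* of length $\ell:=\lceil n/Q^5\rceil$, the last possibly shorter. There are fewer than $Q^6$ segments. Choose a random *coloring*, with all choices independent of each other and of the data:

- each segment gets color $0$ or $1$ with equal probability;
- each index gets color $0$ with probability $w:=KQ^3/n$, gets color $1$ with probability $w$, and is gray otherwise.

This is possible by (3). During the run, a colored index turns gray permanently when it is read in a segment of the other color, or when it is read for the $(T+1)$st time. Let $I_j(s)$ be the set of indices of color $j\bmod2$ after step $s$. These sets shrink with time. Call time $s$ *valid* if $|I_0(s)|\ge K$ and $|I_1(s)|\ge K$.

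Put $s_0:=0$. Let $s_j$ be the first time $s\ge s_{j-1}$ at which at most $K$ members of $I_j(s_{j-1})$ remain unread since time $s_{j-1}$. If there is no such time, let $s_j:=tn$. *Window $j$* is the interval $(s_{j-1},s_j]$. If $s_{j-1}$ is valid, this window leaves at least $K$ members of $I_j(s_{j-1})$ unread.

**Lemma 4** (few windows)**.** *For every sequence of $tn$ reads, the following hold with probability at least $1-13/Q$ over the coloring: at most $2KQ^4$ indices are initially colored, all times are valid, and $s_T=tn$.*

*Proof.* The first property fails with probability at most $1/Q$, by Markov's inequality.

Call an index *light* if it is read at most $T$ times in total. The number $n'$ of light indices is at least $3n/(T+1)\ge n/T+1$. Cut the sequence greedily into maximal intervals, each of which leaves at least $n/T$ light indices unread. Every interval but the last reads at least $n'-n/T-1$ light indices. If there were $T$ such intervals, the number of reads would be at least

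$$T(n-n')+T(n'-n/T-1)=(t+1)n-T>tn.$$

So there are at most $T$ intervals in all. Add empty ones at the end to make exactly $T$, and let $U_j$ be the set of light indices unread in interval $j$.

Let $Y_j:=|U_j\cap I_j(tn)|$. A light index ends with a given color with probability at least $w2^{-T}$. By (4),

$$\mathbf EY_j\ge w2^{-T}n/T\ge KQ.$$

These events are independent for two indices that share no segment. A light index shares a segment with at most $T\ell$ others, and each of those has the required initial color with probability $w$. Hence $\operatorname{Var}Y_j\le(1+wT\ell)\,\mathbf EY_j$. Chebyshev's inequality gives

$$\Pr(Y_j\le K)\le\frac4{KQ}+\frac{4T^22^T\ell}n\le\frac{12}{Q^2}.$$

So, except with probability $12/Q$, every $Y_j$ exceeds $K$. In that case all times are valid. Induction on $j$ also shows that $s_j$ is no earlier than the end of interval $j$. Thus $s_T=tn$. $\square$

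Now fix a coloring with at most $2KQ^4$ initially colored indices. The *trace* $\Pi(s)$ records:

- the time $s$, the state at time $s$, and the states at all earlier segment ends;
- for each step up to $s$, the index read if it was colored just before that step, and a blank otherwise.

A trace determines the colors of all indices, and all window ends, up to time $s$.

**Lemma 5** (product structure)**.** *There are at most $2^{pk/2}$ possible traces. Fix a possible trace $\pi$ of length $s$, and fix the data of the indices that are gray at time $s$. Then the pairs $(\theta_{I_0(s)},\theta_{I_1(s)})$ for which $\Pi(s)=\pi$ form a product set.*

*Proof.* Each initially colored index is recorded at most $T+1$ times. So the binary logarithm of the number of traces is at most

$$SQ^6+\left(1+2KQ^4(T+1)\right)\log_2(tn+1)=O(d^{q+1-\delta}Q^6).$$

This is at most $pk/2$ by (3).

The run has trace $\pi$ exactly when each segment, started from its recorded state, reproduces its part of $\pi$. Here the last segment is cut at time $s$, and the colors of indices are those determined by $\pi$.

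Test this for a segment of color $j$, stopping at the first disagreement. Selecting an index of $I_{j+1}(s)$ is already a disagreement. Indeed, that index is colored, so a blank would be wrong. Nor can $\pi$ record it at this step, because it would then have turned gray. The test therefore does not depend on $\theta_{I_{j+1}(s)}$. Grouping the tests by color proves the claim. $\square$

### A.5 Removing one window

A *$j$-list* is a measurable rule that receives $\Pi(s_j)$ and the data outside $I_j(s_j)$, and returns at most $L$ points. It must return no points if $s_j$ is not valid. It *succeeds* if one of its points is within $\varepsilon_j$ of $x^*$. Let $\kappa_j$ be the supremum of the success probability over all $j$-lists.

**Lemma 6** (round elimination)**.** *For $j=1,\dots,T$, we have $\kappa_j\le\kappa_{j-1}+2^{1-p}$.*

*Proof.* Fix a $j$-list. Let $\pi$ be a possible value of $\Pi(s_{j-1})$, of length $s$. We may assume that $s$ is valid, since otherwise the $j$-list is empty.

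Write the data as $(\alpha,\beta,g)$, where $\alpha$ belongs to $I_{j-1}(s)$, $\beta$ belongs to $I_j(s)$, and $g$ belongs to the gray indices. Fix $g$. The trace determines the window ends, so the events $\Pi(s_{j-1})=\pi$ and $\Pi(s)=\pi$ coincide. By Lemma 5, this event has the form $(\alpha,\beta)\in\mathcal X\times\mathcal Y$. We must build a list from $\pi$, $\beta$ and $g$ alone.

*Simulating the window.* For any $(\alpha,\beta)$ in the cell, whether or not it lies in $\mathcal X\times\mathcal Y$, run window $j$ from the last state of $\pi$. Extend the trace and apply the $j$-list, returning no points if it is undefined there. Let $B(\alpha,\beta)$ consist of the $K$ smallest indices of $I_j(s)$ that the window leaves unread.

These indices still belong to $I_j(s_j)$, so neither the window nor the list uses their data. Thus **changing $\beta$ on $B(\alpha,\beta)$ changes neither this block nor the returned points.**

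*The new list.* Let $M:=2^pL$. Draw $\alpha_1,\dots,\alpha_M$ independently from the distribution of $\alpha$ conditioned on $\mathcal X$. For $l=1,\dots,M$ in turn, *accept* the point $x^*(\alpha_l,\beta,g)$ if both of the following hold:

- the simulated list for $(\alpha_l,\beta)$ succeeds;
- the point is farther than $\varepsilon_{j-1}$ from all points accepted earlier.

Draw $l_0$ uniformly from $\{1,\dots,M\}$. The new list consists of the points accepted before step $l_0$, truncated to the first $L$.

*Few points are accepted.* We claim that for any fixed $\alpha_1,\dots,\alpha_M$, with $\beta$ uniform on the cell and not conditioned on $\mathcal Y$,

$$\Pr_\beta(\text{more than }L\text{ points are accepted})\le2^{-pk}.\tag{10}$$

Fix a block $B\subseteq I_j(s)$ and the part of $\beta$ outside $B$. For each $l$ with $B(\alpha_l,\beta)=B$, and each point $x$ of its list, form the *candidate* $(x,y)$ with

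$$y:=-(F-G_B)(x;\alpha_l,\beta,g).$$

There are at most $ML$ candidates. By the property in bold, the set of candidates does not depend on $\theta_B$.

Suppose that more than $L=n^K2^p$ points are accepted. Then more than $2^p$ of them share a block $B$. For each of these, choose a candidate $(x,y)$ from the same simulation, with $x$ within $\varepsilon_j$ of the accepted point. Put $r:=\varepsilon_{j-1}/2$. The chosen points lie within $P\gamma$ of $\bar x$ and have pairwise distances greater than $r$. They also satisfy

$$\|G_B(x)-y\|=\|F(x;\alpha_l,\beta,g)\|\le2N\varepsilon_j\le\gamma^2r^q.$$

By (4) and Lemma 2, they contain an $r$-spread tuple.

Now apply Lemma 3 to each $r$-spread tuple of candidates near $\bar x$, and take a union bound over tuples and blocks. The probability in (10) is at most

$$n^K(ML)^{k+1}(P\gamma)^{pk/(4q+4)}\le\left(P\gamma^{1/(4q+4)}\right)^{pk}.$$

This is at most $2^{-pk}$ when $C_1$ is large, which proves (10).

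*The loss in probability.* Given $\pi$, $g$ and $\beta$, the true $\alpha$ has the same distribution as $\alpha_{l_0}$. Both are independent of the earlier draws, so we may substitute $\alpha_{l_0}$ for $\alpha$.

Suppose that the old list succeeds and the new one fails. Then either more than $L$ points are accepted, or at most $L$ are and step $l_0$ accepts one of them. The second case has probability at most $L/M=2^{-p}$ over $l_0$. Given $g$, the probability that the trace is $\pi$ and such a loss occurs is therefore at most

$$\Pr(\mathcal X)\left(2^{-p}\Pr(\mathcal Y)+2^{-pk}\right).$$

Integrate over $g$ and sum over $\pi$. By Lemma 5, the total is at most $2^{-p}+2^{-pk/2}\le2^{1-p}$.

All auxiliary draws can be made by rejection sampling from one seed independent of the data. Fixing a value of this seed that is at least as good as the average gives a $(j-1)$-list. $\square$

### A.6 Proof of the theorems

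*Proof of Theorems 1 and 3.* Fix a cell as in Lemma 1 and a coloring with at most $2KQ^4$ initially colored indices. A $0$-list is either empty or independent of the data of some fixed block. So Lemma 1(iii) gives

$$\kappa_0\le L(P\gamma)^p\le2^{-p}$$

for large $C_1$. By Lemma 6, $\kappa_T\le(2T+1)2^{-p}$.

Consider the rule that returns $\hat x$ if $s_T=tn$ and this time is valid, and returns nothing otherwise. It is a $T$-list, because the trace then contains the final state. Averaging over colorings and cells, and using Lemmas 1 and 4, we obtain

$$\Pr\left(\|\hat x-x^*\|\le\varepsilon_T\right)\le O(1/d)+13/Q+(2T+1)2^{-p}\le d^{-c}.$$

Finally, $\sigma(t+3)\le4q^3\sigma(t)$, so

$$\varepsilon_T\ge\gamma^{3\sigma(t+3)}\ge d^{-12q^3C_1\sigma(t)}.$$

Both theorems follow with $C:=12q^3C_1$. $\square$

## B Upper bound: proof

*Proof of Theorem 2.* The function $f$ is $1$-strongly convex, and $\|x^*\|\le1/2$. Its derivatives of each fixed order at least two are bounded in operator norm by a constant.

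*First epoch.* Let $b:=\lceil d^{\delta/2}\rceil$ and $\rho:=b^{-1/4}$. Use the seed to choose $b$ sample positions independently and uniformly. Store these samples, rounded to Euclidean accuracy $1/d$, and let $\tilde f$ be the regularized objective they define. By Chebyshev's inequality in the Euclidean and Frobenius norms, with probability $1-O(b^{-1/2})$,

$$\|\nabla\tilde f(x^*)\|\le\rho,\qquad\|\nabla^2\tilde f(x^*)-\nabla^2f(x^*)\|\le\rho.$$

Assume that this holds. A rounded minimizer $x_1$ of $\tilde f$ then satisfies $\|x_1-x^*\|\le r_1:=2\rho$.

*Later epochs.* Suppose that $\|x_j-x^*\|\le r_j$. During epoch $j+1$, accumulate the derivatives of $f$ of orders $1,\dots,q$ at $x_j$.

If $q=1$, set

$$x_{j+1}:=x_j-\nabla^2\tilde f(x_1)^{-1}\nabla f(x_j).$$

The matrix is recomputed from the stored samples when needed. It is at least $I$, and it differs from $\nabla^2f$ by $O(\rho)$ on the ball of radius $r_1$ about $x^*$. So we may take $r_{j+1}:=C'\rho r_j$ for a constant $C'\ge1$.

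If $q\ge2$, form the Taylor polynomial of $\nabla f$ of degree $q-1$ at $x_j$. Let $x_{j+1}$ minimize its norm over the ball of radius $r_j$ about $x_j$. This ball contains $x^*$, and on it the polynomial differs from $\nabla f$ by $O(r_j^q)$. Hence $\|\nabla f(x_{j+1})\|=O(r_j^q)$. By strong convexity, we may take $r_{j+1}:=C'r_j^q$.

In both cases, $r_t\le d^{-c\sigma(t)}$ for large $d$.

*Memory.* Keep the sums and iterates with $O(\log(dnh/r_t))=O(\sigma(t)\log d)$ bits per entry. The rounding error in each epoch is then at most $r_t$, and it is absorbed into $C'$. The total memory is

$$O\left(bd\log d+d^q\sigma(t)\log d\right).$$

This is at most $d^{q+\delta}$ when $t\le c\log d$ and $c$ is small. $\square$
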